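# A Runge Phenomenon at Chebyshev Nodes in Spline-Assisted Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis-spline assisted coded computing decodes by natural cubic spline interpolation, typically at Chebyshev nodes. With $N$ workers, this decoder belongs to the family of natural spline decoders of degree $2m-1$, $1\le m\le N$, whose last member is polynomial interpolation. Both ends of the family are numerically stable. We ask whether the members in between are stable, and show that they are not. At Chebyshev nodes of the second kind, the operator norm of the decoder lies between $(c\mu)^m$ and $(C\mu)^m$, where $\mu=\min\{m,N/m\}$. This holds whenever more than $m$ workers respond and at most $1+\epsilon_0m$ straggle, with absolute constants $c,C,\epsilon_0$. Without stragglers we obtain three further results. If $m/N$ stays away from $0$ and $1$, the reconstruction of a fixed analytic function diverges exponentially. If $N-m=o(N)$, the norm has order $\log N+\exp\big((1+o(1))(N-m)^2/(2N)\big)$. Together, these bounds give the order of the logarithm of the norm for all $m$ and $N$. The proofs for large $m$ use an exact remainder formula for natural splines.

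## I. Introduction

In coded computing, a master evaluates an encoding function at $N$ points, sends one value to each worker, and interpolates the results that arrive in time. Lagrange coded computing [1] does this with polynomials. Over the reals, the decoder must also avoid amplifying errors in the returned values, and this led Fahim and Cadambe [2] to codes based on Chebyshev polynomials. Chebyshev nodes were retained in Berrut approximated coded computing [3], which handles non-polynomial functions. More recent schemes decode with cubic splines: smoothing splines in [4], and interpolating natural splines in the basis-spline assisted coded computing (BSCC) scheme of Borah, Harshan and Lalitha [5].

The analysis and experiments of [5] thus combine natural splines with nodes that were designed for polynomials. The degree is fixed at three, as a compromise between accuracy and cost. If the degree $2m-1$ is raised, then at $m=N$ the natural spline becomes the Chebyshev polynomial interpolant, whose operator norm has order $\log N$ [6]. This suggests a question: *do Chebyshev nodes keep the BSCC decoder stable at every degree?*

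To our knowledge, this question has not been considered. For fixed degree, a bound independent of $N$ can be deduced from de Boor's exponential decay of fundamental splines [7], but this does not determine the growth in $m$. For equally spaced knots on the whole line, Richards [8] proved that the norm grows like $\log m$. Limits of increasing degree were studied for periodic splines in [9], and for complete splines on equally spaced knots in [10]. The impossibility theorem of [11] concerns equally spaced samples, and Chebyshev nodes escape it. The closest analogue that we know is the Runge phenomenon for Gaussian radial basis functions found by Platte and Driscoll [12]. Their method is a change of variables that turns the interpolant into a weighted polynomial, and it does not apply to splines.

### A. Contributions

We answer the question in the negative and determine the size of the instability. We first extend Hermite's remainder formula to natural splines. It expresses each fundamental spline as a Lagrange polynomial times a determinant of size $N-m$ (Section III). We then determine the $m$-th root of the operator norm up to absolute constants, allowing up to $1+\epsilon_0m$ stragglers (Theorem 1).

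In the absence of stragglers, we prove divergence for an analytic function when $m/N$ stays away from $0$ and $1$ (Theorem 2). We also find the sharp exponent with which stability returns as $m$ approaches $N$ (Theorem 3). Finally, again without stragglers, we show that equally spaced nodes are more stable than Chebyshev nodes as soon as both $m$ and $N/m$ are large (Section IV-A).

## II. Preliminaries on Natural Splines

The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $\delta$ or $\eta$ indicates dependence on that parameter, and $X\asymp Y$ means $cY\le X\le CY$. We write $\|g\|_I$ for the $L^2(I)$ norm, $\|g\|$ for the $L^2(\mathbb R)$ norm, and $\|g\|_\infty$ for the maximum norm on $[-1,1]$. Put
$$\langle g,h\rangle=\int_{\mathbb R} g^{(m)}h^{(m)},\qquad |g|_m=\|g^{(m)}\|.$$

**Definition 1.** Given $M\ge m$ distinct knots $\alpha_i$, the space $\mathcal S$ of *natural splines of degree $2m-1$* consists of the $C^{2m-2}(\mathbb R)$ functions that are polynomials of degree less than $2m$ between consecutive knots, and of degree less than $m$ on the two unbounded intervals.

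Each function $g$ has a unique interpolant $Tg=\sum_i g(\alpha_i)\ell_i$ in $\mathcal S$. The $\ell_i$ are the *fundamental splines*, and we set $e_i=|\ell_i|_m$. Let
$$\Omega(z)=\prod_i(z-\alpha_i),\qquad L_i(z)=\frac{\Omega(z)}{\Omega'(\alpha_i)(z-\alpha_i)}.$$
If $M=m$, then $\ell_i=L_i$. We use three classical facts.

**(P1) Orthogonality** [13]. If $J_j$ is the jump of $s^{(2m-1)}$ at $\alpha_j$, then $\langle s,g\rangle=(-1)^m\sum_jJ_jg(\alpha_j)$ for $s\in\mathcal S$ and $g\in H^m_{\rm loc}(\mathbb R)$. Hence $T$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$.

**(P2) Sign regularity.** With the knots in increasing order, $\det[\ell_i(z_r)]\ge0$ whenever $z_1<\dots<z_M$. Indeed, $s^{(m)}$ is a combination of $M-m$ B-splines. By variation diminution [13] and Rolle's theorem, every $s\in\mathcal S$ has at most $M-1$ sign changes. This is equivalent to all such determinants having one weak sign [14], and at the knots the determinant is $1$.

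**(P3) Conditioning of B-splines** [15]. Let $G=\sum_lb_lB_l$, where $B_l$ is the B-spline of degree $m-1$ with knots $\alpha_l<\dots<\alpha_{l+m}$, in the partition of unity normalization. Then $|b_l|\le C^m(\alpha_{l+m}-\alpha_l)^{-1/2}\|G\|$.

**Definition 2.** For $a\in\mathbb R$, the *divided difference operator* $H_a$ is
$$H_ag(z)=g[a,z]=\frac{g(z)-g(a)}{z-a}.$$

We have $(H_ag)^{(q)}(z)=\int_0^1t^qg^{(q+1)}(a+t(z-a))\,dt$. Minkowski's inequality then gives Hardy's inequality: for every interval $I\ni a$,
$$\|(H_ag)^{(q)}\|_I\le \frac{\|g^{(q+1)}\|_I}{q+1/2}.\tag{1}$$

## III. BSCC with Splines of Arbitrary Degree

### A. Encoding and Reconstruction

Let $N\ge2$ and $n=N-1$. The evaluation points are the Chebyshev nodes of the second kind,
$$\alpha_j=-\cos(j\pi/n),\qquad 0\le j\le n.$$
As in [5], the master encodes its data in a function $u$, and worker $j$ computes $g(\alpha_j)$, where $g=f\circ u$ and $f$ is the target function. Decoding acts entrywise, so we take $g$ to be scalar.

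Let $\mathcal F$ be the set of the $N-S$ workers that respond. The master forms the natural spline $Tg$ of degree $2m-1$ with knots $\{\alpha_j\}_{j\in\mathcal F}$. The decoder of [5] is the case $m=2$. The worst-case amplification of errors in the returned values is the operator norm
$$\|T\|=\max_{z\in[-1,1]}\sum_{i\in\mathcal F}|\ell_i(z)|\ \ge 1.$$

### B. A Remainder Formula

In this subsection $S=0$, $m\ge2$ and $k=N-m$. Let $\Pi$ be the space of polynomials of degree less than $m$. Then $\mathcal H=\mathcal S/\Pi$ is a Hilbert space of dimension $k$ under $\langle\cdot,\cdot\rangle$. The map $TH_a$ preserves $\Pi$, so it induces an operator $A_a$ on $\mathcal H$. Define
$$E(a,b)=\det\big(\mathrm{Id}+(a-b)A_a\big),\qquad v(a)=\operatorname{tr}A_a .$$

**Proposition 1.** *Let $g_b(z)=1/(z-b)$. If $a\ne b$ and neither is a node, then*
$$(g_b-Tg_b)(a)=\frac{\Omega(a)}{(a-b)\,\Omega(b)}\,E(a,b).\tag{2}$$
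*Moreover, for all real $a$ and all $i$,*
$$\ell_i(a)=L_i(a)\,E(a,\alpha_i),\tag{3}$$
*and*
$$\sum_{i}\alpha_i\,v(\alpha_i)=-k^2/2.\tag{4}$$

The proof is in Appendix A and is valid for arbitrary distinct nodes. For $k=0$ we have $E=1$, and (2) is Hermite's formula for polynomial interpolation. At Chebyshev nodes and for large $m$, the determinant is controlled by the trace.

**Proposition 2.** *Let $\delta>0$ and $\max\{4,\delta N\}\le m<N$. There is a number $\kappa\le C_\delta\sqrt{k/N}$ with the following properties.*

*(i) All first divided differences of $v$ are at most $k\kappa^2$ in modulus, and all second divided differences are at most $k\kappa^3$ in modulus.*

*(ii) If $\kappa|a-b|\le1/2$, then $E(a,b)>0$ and*
$$\Big|\log E(a,b)-\int_b^av\Big|\le\kappa^2(a-b)^2 .$$

The proof is in Appendix B.

## IV. Stability Bounds for BSCC

Throughout, $\mu=\min\{m,N/m\}$.

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that, for every set of $S\le1+\epsilon_0m$ stragglers with $N-S>m$,*
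$$(c\mu)^m\le\|T\|\le(C\mu)^m .$$

The proof is in Appendices C to E. In particular, $\log\|T\|=(1+o(1))\,m\log\mu$ when $m\to\infty$ and $m=o(N)$. For $m\le\sqrt N$ the norm grows like $m^m$, up to an exponential factor. The nodes written in [5] omit one endpoint, so they are covered by the case $S=1$.

When $m$ is comparable to $N$, the lower bound of Theorem 1 can be trivial. The next result shows that the instability persists in this range, and that it occurs even in exact arithmetic.

**Theorem 2.** *Let $S=0$ and $0<\delta<1/2$. There are $b>1$, $c_\delta>0$ and $N_\delta$, depending only on $\delta$, such that*
$$\|g_b-Tg_b\|_\infty\ge e^{c_\delta N}$$
*whenever $N\ge N_\delta$ and $\delta N\le m\le(1-\delta)N$.*

The proof is in Appendix F. The function $g_b$ is analytic on $[-1,1]$, so its polynomial interpolants at the same nodes converge geometrically [6].

It remains to describe how stability returns near $m=N$.

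**Theorem 3.** *Let $S=0$, $k=N-m$ and $\tau=k^2/(2N)$. There is an absolute $\epsilon_1>0$ such that, for $0\le k\le\epsilon_1N$, uniformly in $i$ and $z\in[-1,1]$,*
$$\ell_i(z)=L_i(z)\exp\Big(\tau(\alpha_i^2-z^2)+O\big(\tau\sqrt{k/N}\,|z-\alpha_i|+k/N\big)\Big).\tag{5}$$
*Consequently, for each $\eta\in(0,1)$ there is $\epsilon_\eta>0$ such that, for $k\le\epsilon_\eta N$,*
$$c_\eta\big(\log N+e^{(1-\eta)\tau}\big)\le\|T\|\le C_\eta\big(\log N+e^{(1+\eta)\tau}\big).\tag{6}$$

The proof is in Appendix G. By (5), errors made by workers near the endpoints are amplified in the middle of the interval. This reverses the classical Runge phenomenon. By (6), the logarithmic norm of polynomial interpolation survives until $N-m$ reaches $(1+o(1))\sqrt{2N\log\log N}$.

The three theorems combine into one formula.

**Corollary 1.** *For $S=0$, all $N\ge2$ and all $1\le m\le N$,*
$$\log(2\|T\|)\asymp\log\log(m+2)+\frac{m(N-m)}{N}\,\log\min\{m,N/m\}.$$

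The proof is in Appendix H.

### A. Comparison with Equally Spaced Nodes

For the cubic decoder, the bound on $\|T\|$ in [5, Theorem 1] has order $N^2$ at Chebyshev nodes. Theorem 1 gives a constant when $S\le1$, so the choice of nodes is harmless at that degree. At higher degrees it should be compared with the following bound.

**Proposition 3.** *For $N$ equally spaced nodes in $[-1,1]$ including the endpoints, $S=0$ and $m<N$, we have $\|T\|\le C^m$.*

The proof is at the end of Appendix D. Passing from equally spaced nodes to Chebyshev nodes therefore multiplies the norm by at least $(c\mu)^m$. Once $m$ and $N/m$ exceed an absolute constant, the usual remedy for the Runge phenomenon makes the decoder exponentially less stable.

## V. Future Work

We have not determined whether $N^{-1}\log\|T\|$ has a limit when $m/N$ tends to a number in $(0,1)$. The dependence on $S$ beyond the range of Theorem 1 is also left open. Since Proposition 1 holds for any nodes, it suggests designing the evaluation points for each degree so that $v$ is small.

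## Appendix

### A. Proof of Proposition 1

The map $TH_a$ is nilpotent on $\Pi$, so $E$ and $v$ may be computed on $\mathcal S$ in place of $\mathcal H$. If $a$ is not a node, its matrix in the basis $(\ell_j)$ has entries
$$H_a\ell_j(\alpha_l)=\frac{\ell_j(\alpha_l)-\ell_j(a)}{\alpha_l-a}.$$
Thus $\mathrm{Id}+(a-b)TH_a$ is the diagonal matrix with entries $(\alpha_l-b)/(\alpha_l-a)$, minus the rank-one matrix with entries $(a-b)\ell_j(a)/(\alpha_l-a)$. Its determinant is
$$E(a,b)=\frac{\Omega(b)}{\Omega(a)}\Big(1-(a-b)\sum_j\frac{\ell_j(a)}{\alpha_j-b}\Big).$$
This is (2). Letting $b\to\alpha_i$ gives (3), which is trivial when $a$ is a node.

Taking the trace at $a=\alpha_i$ gives
$$v(\alpha_i)=\ell_i'(\alpha_i)+\sum_{j\ne i}\frac1{\alpha_j-\alpha_i}=\ell_i'(\alpha_i)-L_i'(\alpha_i).$$
The sum $\sum_i\alpha_iL_i'(\alpha_i)$ is the trace of $z\,d/dz$ on polynomials of degree less than $N$, which is $\binom N2$. Likewise, $\sum_i\alpha_i\ell_i'(\alpha_i)$ is the trace of $s\mapsto T(zs')$ on $\mathcal S$. The invariant subspace $\Pi$ contributes $\binom m2$. With $G=s^{(m)}$, (P1) gives
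$$\langle T(zs'),s\rangle=\int(zG'+mG)\,G=(m-\tfrac12)|s|_m^2,$$
so $\mathcal H$ contributes $k(m-\frac12)$. Finally, $\binom m2+k(m-\frac12)-\binom N2=-k^2/2$. ∎

### B. Proof of Proposition 2

*Step 1: a Bernstein inequality.* Let $s\in\mathcal S$ and $G=s^{(m)}$. We claim that
$$\|G^{(q)}\|\le\big(C_\delta\sqrt{kN}\big)^q\|G\|,\qquad q=1,2,3.\tag{7}$$

Let $t_l$ be the Chebyshev polynomial of degree $l$, and put $c_l=\sum_jJ_jt_l(\alpha_j)$, with $J_j$ as in (P1). Integration by parts gives $c_l=(-1)^p\int s^{(2m-p)}t_l^{(p)}$ for $1\le p\le m$. In particular, $c_l=0$ for $l<m$.

The polynomials $t_l^{(p)}$, $l\ge p$, form a complete orthogonal system for the weight $W_p=(1-z^2)^{p-1/2}$. Their squared norms are $\frac\pi2\nu_{l,p}$, where $\nu_{l,p}=\prod_{i=0}^{p-1}(l^2-i^2)$. The function $s^{(2m-p)}$ is $O((1-z^2)^{p-1})$ on $[-1,1]$, so Parseval's identity applies to $s^{(2m-p)}/W_p$ and gives
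$$\Sigma_p:=\int_{-1}^1\frac{(s^{(2m-p)})^2}{W_p}=\frac2\pi\sum_{l\ge m}\frac{c_l^2}{\nu_{l,p}}.$$
Let $\Sigma_p^0$ be the part of the right side with $l\le n$. At Chebyshev nodes, $c_{2nj\pm l}=c_l$ for $0\le l\le n$ and $j\ge1$. Also $\nu_{2nj\pm l,p}\ge(2j-1)^2\nu_{l,p}$ for $m\le l\le n$. Hence
$$\Sigma_p\le(1+\pi^2/4)\,\Sigma^0_p\le4\Sigma_p^0.$$
Set $r=\min\{m-1,k+2\}$, so that $r\ge3$ and $r\ge c_\delta k$. For $m\le l\le n$ and $m-r\le i<m$, we have $l^2-i^2\le 2N(k+r)\le8kN$. Therefore
$$\|G^{(r)}\|^2\le\Sigma_{m-r}\le4(8kN)^r\,\Sigma_m.\tag{8}$$

We next bound $\Sigma_m$. Write $W=W_m$, and let $Q$ be the part of the expansion of $G/W$ with $l\le n$. Then $\deg Q<k$ and $\int GQ=\int_{-1}^1 Q^2W=\Sigma_m^0$. Put $h=\frac12\sqrt{k/N}$. Expanding $Q$ in Legendre polynomials on $[-h,h]$ gives
$$Q(hy)^2\le\frac{k^2}{2h}\max\{1,2|y|\}^{2k}\int_{-h}^hQ^2,\qquad y\in\mathbb R.$$
Moreover, $W\ge e^{-k}$ on $[-h,h]$, and $W(hy)^{1/2}\le e^{-\delta ky^2/16}$ for $|hy|\le1$. Integrating in $y$, we get $\int_{-1}^1Q^2W^{1/2}\le C_\delta^k\Sigma_m^0$. Two applications of the Cauchy–Schwarz inequality now give
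$$\frac{\Sigma_m}4\le\int GQ\le\|G\|^{1/2}\,\Sigma_m^{1/4}\,\big(C_\delta^k\Sigma_m\big)^{1/2}.$$
Thus $\Sigma_m\le C_\delta^k\|G\|^2$. Since $r\ge c_\delta k$, (8) yields (7) with $r$ in place of $q$. The inequality $\|G^{(q)}\|\le\|G\|^{1-q/r}\|G^{(r)}\|^{q/r}$, which follows from Plancherel's theorem and Hölder's inequality, proves (7).

*Step 2: proof of (i).* Let $\kappa=C_\delta\sqrt{kN}/(m-\frac12)$, with the constant of (7). By (1),
$$|H_{a_1}\cdots H_{a_q}s|_m\le\kappa^q|s|_m,\qquad s\in\mathcal S,\ q\le3.$$
Since $H_{a_1}\cdots H_{a_q}s(z)=s[a_1,\dots,a_q,z]$, the divided difference $v[a_1,\dots,a_q]$ is the trace of $TH_{a_1}\cdots H_{a_q}$ on $\mathcal H$. Its modulus is at most $k\kappa^q$.

*Step 3: proof of (ii).* If $g^{(m)},g^{(m+1)}\in L^2(\mathbb R)$, then (1) and (7) give
$$|\langle s,H_bg\rangle|=\Big|\int G'\,(H_bg)^{(m-1)}\Big|\le\kappa|s|_m|g|_m .$$
Hence $|TH_bg|_m\le\kappa|g|_m$, and the operator $\Gamma=TH_b(\mathrm{Id}-T)H_a$ on $\mathcal H$ has norm at most $\kappa^2$.

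The operator $\Gamma$ has rank at most one. Indeed, if $g$ vanishes at all nodes, then the values of $H_bg$ at the nodes are determined by the single number $g(b)$, or by $g'(b)$ if $b$ is a node.

Let $d=a-b$. The identity $H_a-H_b=dH_bH_a$ gives
$$A_a=A_b(\mathrm{Id}+dA_a)+d\,\Gamma.$$
For $\kappa|d|\le\frac12$, the operator $\mathrm{Id}+dA_a$ has an inverse of norm at most $2$. Since $E(a,a)=1$, it follows that $E(a,b)>0$ in this range, and
$$\partial_b\log E(a,b)=-\operatorname{tr}A_a(\mathrm{Id}+dA_a)^{-1}=-v(b)-d\operatorname{tr}\Gamma(\mathrm{Id}+dA_a)^{-1}.$$
By the rank bound, the last term has modulus at most $2\kappa^2|d|$. Integrating from $a$ to $b$ proves (ii). ∎

### C. Two Lemmas for Theorem 1

For $m=1$ we have $\|T\|=1$. In Appendices C to E we therefore assume $m\ge2$. We shall have $\epsilon_0\le1/2$, so that $S\le m$.

Write $z=-\cos\theta$ with $\theta\in[0,\pi]$, and $\varphi(z)=\sin\theta$. The formula for a difference of cosines gives
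$$|z-z'|\asymp|\theta-\theta'|\,\big(\varphi(z)+|\theta-\theta'|\big).\tag{9}$$
Define
$$\rho(z)=\frac{\varphi(z)}n+\frac m{n^2},\qquad \rho_j=\rho(\alpha_j),$$
$$I_\gamma(z)=\{z'\in[-1,1]:|\theta'-\theta|\le\gamma\pi m/n\}.$$
By (9), $|I_\gamma(z)|\le C\gamma^2m\rho(z)$ for $\gamma\ge1$. The window $I_3(z)$ either equals $[-1,1]$ or contains at least $3m$ nodes. In both cases it contains at least $m+1$ surviving nodes, and hence $m$ zeros of each $\ell_i$.

**Lemma 1.** *For $i\in\mathcal F$ and $z\in[-1,1]$,*
$$|\ell_i(z)|\le C^m\rho(z)^{m-1/2}\,\|\ell_i^{(m)}\|_{I_3(z)},\tag{10}$$
$$c^m\le e_i\,\rho_i^{m-1/2}\le C^m.\tag{11}$$

*Proof.* Let $I=I_3(z)$. By Rolle's theorem, $\ell_i^{(m-1)}$ has a zero in $I$. The remainder formula for interpolation at $m-1$ zeros of $\ell_i$ then gives
$$|\ell_i(z)|\le\frac{|I|^{m-1}}{(m-1)!}\max_I|\ell_i^{(m-1)}|\le\frac{|I|^{m-1/2}}{(m-1)!}\|\ell_i^{(m)}\|_I.$$
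This proves (10). Taking $z=\alpha_i$ proves the lower bound in (11).

For the upper bound, assume by symmetry that $i\le n/2$. Put $h=m\rho_i\asymp m(i+m)/n^2$. If $r=|j-i|\ge1$, then (9) gives $|\alpha_j-\alpha_i|\ge cr(i+r)/n^2$, and so
$$\frac h{|\alpha_j-\alpha_i|}\le C\max\Big\{\frac mr,\frac{m^2}{r^2}\Big\}.$$
In particular, nodes within distance $h$ of $\alpha_i$ have $r\le Cm$. Consider the polynomial
$$P(z)=\Big(1-\frac{(z-\alpha_i)^2}{h^2}\Big)^m\prod_{0<|\alpha_j-\alpha_i|<h}\frac{z-\alpha_j}{\alpha_i-\alpha_j}.$$
On the complex disc $|z-\alpha_i|\le2h$, it is bounded by $5^m\prod_{r\le Cm}(Cm/r)^4\le C^m$. Cauchy's estimate gives $|P^{(m)}|\le C^m\rho_i^{-m}$ on $[\alpha_i-h,\alpha_i+h]$. Extended by zero outside this interval, $P$ belongs to $H^m(\mathbb R)$ and has interpolant $\ell_i$. The upper bound follows from (P1). ∎

The second lemma is a local inequality of Landau–Kolmogorov type. We need the explicit constants.

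**Lemma 2.** *Let $0\le p<q$ be integers and $\lambda>0$. Let $I^+$ be the $(2q/\lambda)$-neighbourhood of an interval $I$. For $g\in H^q(I^+)$,*
$$\|g^{(p)}\|_I\le(3\lambda)^p\|g\|_{I^+}+\lambda^{p-q}\|g^{(q)}\|_{I^+}.$$

*Proof.* By rescaling, assume $\lambda=q$. For $a$ within distance $1$ of $I$, let $\hat g_l$ be the coefficients of $g(a+\cdot)$ in the orthonormal Legendre basis of $[-1,1]$. Then
$$M_p(a):=\int_{-1}^1(1-y^2)^p\,g^{(p)}(a+y)^2\,dy=\sum_{l\ge p}\hat g_l^2\prod_{i=0}^{p-1}(l-i)(l+i+1).$$
For $l<2q$, each factor $(l-i)(l+i+1)$ is at most $4q^2$. For $l\ge2q$ and $i<q$, each is at least $q^2$. Hence
$$M_p(a)\le(2q)^{2p}M_0(a)+q^{2(p-q)}M_q(a).$$
Integrate over $a$. With $\omega_p=\int_{-1}^1(1-y^2)^p\,dy$, this gives
$$\omega_p\|g^{(p)}\|_I^2\le(2q)^{2p}\omega_0\|g\|_{I^+}^2+q^{2(p-q)}\omega_q\|g^{(q)}\|_{I^+}^2 .$$
Since $\omega_q\le\omega_p$ and $\omega_0/\omega_p\le p+1\le2^p$, the lemma follows. ∎

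### D. Proof of the Upper Bound in Theorem 1 and of Proposition 3

By Lemma 1,
$$|\ell_i(z)|\le C^m(\rho(z)/\rho_i)^{m-1/2}\le(CN/m)^m.$$
If $N\le m^2$, summing over $i$ proves the upper bound. It remains to show that $\|T\|\le(Cm)^m$. We use a weighted energy estimate in the style of Agmon [16].

Fix $i\in\mathcal F$, write $\ell=\ell_i$, and put
$$\sigma=m^2/n,\qquad\Delta(z)=\sigma\varphi(z)+\sigma^2 .$$
Then $m^2\rho\le\Delta\le m^3\rho$.

*Step 1: lower derivatives.* There is an absolute $\gamma\ge3$ such that, for $1\le r\le m$ and $z\in[-1,1]$,
$$\|\ell^{(m-r)}\|_{I_1(z)}\le\big(C\Delta(z)/m^2\big)^r\,\|\ell^{(m)}\|_{I_\gamma(z)}.\tag{12}$$

To prove this, write $\rho=\rho(z)$ and let $U=\{y:|y-z|\le(1-|z|)/2\}$. On $U$ we have $\varphi(y)\asymp\varphi(z)$. So (10) gives an absolute $C_0$ with
$$|\ell(y)|\le C_0^m\rho^{m-1/2}\|\ell^{(m)}\|_{I_3(y)},\qquad y\in U.$$
In Lemma 2 take $I=I_1(z)$, $q=m$ and $\lambda=1/(6C_0\rho)$. Then $|I^+|\le C_1m\rho$ for an absolute $C_1\ge1$.

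Suppose first that $\varphi(z)\ge8C_1m/n$. Then $|I^+|\le\varphi(z)^2/4$, so $I^+\subset U$. By (9), there is an absolute $\gamma$ with $I_3(y)\subset I_\gamma(z)$ for all $y\in I^+$. Lemma 2 with $p=m-r$ gives
$$\|\ell^{(m-r)}\|_{I_1(z)}\le\Big(\sqrt{C_1m}\;2^{-m}(2C_0\rho)^r+(6C_0\rho)^r\Big)\|\ell^{(m)}\|_{I_\gamma(z)},$$
which implies (12).

Suppose next that $\varphi(z)<8C_1m/n$. Then $|I_3(z)|\le Cm^2/n^2\le C\Delta(z)/m^2$. Each of $\ell,\dots,\ell^{(m-1)}$ has a zero in $I_3(z)$, so $r$ applications of Poincaré's inequality give (12).

*Step 2: the weighted estimate.* Let $\epsilon\in(0,1)$ be a small absolute constant, and put
$$R_0=\epsilon^{-2}\Delta(\alpha_i),\qquad R(z)=\sqrt{(z-\alpha_i)^2+R_0^2},\qquad w=R^{2m}.$$
Since $\varphi(z)\le\varphi(\alpha_i)+\sqrt{2|z-\alpha_i|}$ and $\sigma^2\le\Delta(\alpha_i)$,
$$\Delta(z)\le3\epsilon\sqrt{R_0R(z)}\le3\epsilon R(z).\tag{13}$$
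Hence $|I_\gamma(z)|\le C\Delta(z)/m\le C\epsilon R(z)/m$. For small $\epsilon$, both $R$ and $w$ therefore vary by at most a factor $2$ on $I_\gamma(z)$. The polynomial $w$ is a product of $2m$ complex linear factors of modulus $R$, so $|w^{(r)}|\le(2m/R)^rw$.

By (P1), $\langle\ell,w\ell\rangle=R_0^{2m}e_i^2$. Put $X=\int w\,(\ell^{(m)})^2$. Leibniz's rule gives
$$X\le R_0^{2m}e_i^2+\sum_{r=1}^m\int_{-1}^1\Big(\frac{2m^2}{R}\Big)^rw\,|\ell^{(m-r)}\ell^{(m)}|.$$
Cover $[-1,1]$ by the windows $I_1(z_\nu)$, where $z_\nu=-\cos(\nu\pi m/n)$ and $0\le\nu\le n/m$. The windows $I_\gamma(z_\nu)$ have bounded overlap. By (12) and (13), the $r$-th integral is at most $(C\epsilon)^rX$. Fixing $\epsilon$ small enough, we obtain $X\le2R_0^{2m}e_i^2$.

*Step 3: summation.* Step 2 gives $\|\ell^{(m)}\|_{I_3(z)}\le2(R_0/R(z))^me_i$. By (13),
$$\frac{\rho(z)}{\rho_i}\le \frac{m\Delta(z)}{\Delta(\alpha_i)}\le Cm\sqrt{R(z)/R_0}.$$
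Lemma 1 now yields
$$|\ell_i(z)|\le(Cm)^m\big(R_0/R(z)\big)^{m/2+1/4}.$$
By (9), $R(z)/R_0\ge c\,(1+|\theta-i\pi/n|/\sigma)$. The exponent $m/2+1/4$ is at least $5/4$, so
$$\sum_{i\in\mathcal F}|\ell_i(z)|\le(Cm)^m(1+n\sigma)=(Cm)^m(1+m^2).$$
The last factor is absorbed into $C^m$. ∎

*Proof of Proposition 3.* For equally spaced nodes, take
$$\rho\equiv1/n,\qquad\Delta\equiv m^3/n,\qquad I_\gamma(z)=\{y\in[-1,1]:|y-z|\le2\gamma m/n\}.$$
Lemma 1 holds with the same proof, since now $h/|\alpha_j-\alpha_i|=m/(2r)$. We have $|I_3(z)|\le C\Delta/m^2$ for every $z$, so (12) follows from Poincaré's inequality alone, with $\gamma=3$. Inequality (13) is trivial because $\Delta$ is constant, so Step 2 is unchanged. It gives $|\ell_i(z)|\le C^m(R_0/R(z))^m$, with $R_0\asymp m^3/n$. The sum over $i$ is at most $C^m(1+m^3)$. ∎

### E. Proof of the Lower Bound in Theorem 1

Since $\|T\|\ge1$, we may assume that $\mu$ exceeds a large absolute constant. Then so do $m$ and $N/m$. For distinct $i,j\in\mathcal F$, put $d(i,j)=|\ell_i'(\alpha_j)|$. We estimate $d(i,j)$ when $j-i$ is a small multiple of $m$, and then chain these estimates by sign regularity.

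*Step 1: a local bound for $H_a$.* Let $3m\le j\le n/2$, $a=\alpha_j$ and $s\in\mathcal S$. We claim that
$$|H_as|_m\le\frac{C}{m\rho_j}\,|s|_m.\tag{14}$$

All gaps of the full grid between $\alpha_{j-2m}$ and $\alpha_{j+2m}$ are comparable to $\rho_j$. Expand $G=s^{(m)}$ in the B-splines of the full grid, and let $V=[\alpha_{j-m},\alpha_{j+m}]$. By (P3), the coefficients that are active on $V$ have modulus at most $C^m(m\rho_j)^{-1/2}\|G\|$.

Differentiating a spline of degree $p$ replaces its coefficients $b_l$ by $p(b_l-b_{l-1})/(\alpha_{l+p}-\alpha_l)$. This multiplies the bound on the active coefficients by at most $C/\rho_j$. Hence, for an absolute $C_2$,
$$\|G^{(m-1)}\|_V\le(C_2/\rho_j)^{m-1}\|G\|.$$
Apply Lemma 2 to $G$, with $p=1$, $q=m-1$, $I=[a-cm\rho_j,a+cm\rho_j]$ and $\lambda=C_3/\rho_j$. Choose $c$ small and $C_3\ge C_2$ large, so that $I^+\subset V$. We get $\|G'\|_I\le4\lambda\|G\|$, and then (1) gives
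$$\|(H_as)^{(m)}\|_I\le4\lambda\|G\|/m.$$
Outside $I$, use the identity
$$(z-a)(H_as)^{(m)}=G-m(H_as)^{(m-1)}.\tag{15}$$
By (1), its right side has $L^2$ norm at most $3\|G\|$. Since $|z-a|\ge cm\rho_j$ outside $I$, (14) follows.

*Step 2: nearby nodes.* Let $i<j$ belong to $\mathcal F\cap[3m,n/2]$. The function
$$\ell_i+(\alpha_j-\alpha_i)H_{\alpha_j}\ell_i=\frac{z-\alpha_i}{z-\alpha_j}\,\ell_i$$
vanishes at every surviving node except possibly $\alpha_j$. Applying $T$ gives
$$(\alpha_j-\alpha_i)\,\ell_i'(\alpha_j)\,\ell_j=\ell_i+(\alpha_j-\alpha_i)\,TH_{\alpha_j}\ell_i .$$
Take the seminorm $|\cdot|_m$, and use (14) and $\alpha_j-\alpha_i\le C(j-i)\rho_j$. We obtain an absolute $c_1\in(0,1)$ such that
$$\frac12\le d(i,j)\,(\alpha_j-\alpha_i)\,\frac{e_j}{e_i}\le\frac32\qquad\text{if }j-i\le c_1m.\tag{16}$$

*Step 3: a chaining inequality.* For $i<i'<j'<j$ in $\mathcal F$,
$$d(i,j)\,d(i',j')\ge d(i,j')\,d(i',j).\tag{17}$$

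To see this, take points $y<z$ to the right of $\alpha_{i'}$ that are not nodes. The number $\ell_i(y)$ is the determinant in (P2) for the list of knots with $\alpha_i$ replaced by $y$. The number
$$\ell_i(y)\ell_{i'}(z)-\ell_i(z)\ell_{i'}(y)$$
is the determinant for the list with $\alpha_i,\alpha_{i'}$ replaced by $y,z$. By (P2), each such determinant is zero or has the sign of the permutation that sorts the list. It therefore has weakly the same sign as the corresponding expression in the Lagrange polynomials of the surviving nodes.

The products $L_i(y)L_{i'}(z)$ and $L_i(z)L_{i'}(y)$ have the same sign. The second is larger in modulus, because
$$(y-\alpha_i)(z-\alpha_{i'})>(z-\alpha_i)(y-\alpha_{i'})>0.$$
Hence $|\ell_i(z)\ell_{i'}(y)|\ge|\ell_i(y)\ell_{i'}(z)|$. Divide by $|y-\alpha_{j'}||z-\alpha_j|$, and let $y\to\alpha_{j'}$ and $z\to\alpha_j$. This gives (17).

*Step 4: the chain.* Set $\epsilon_0=c_1/12$ and $q=\lfloor c_1m/6\rfloor$. Since $m$ is large, $S<q$. We can therefore choose
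$$i_r\in\mathcal F\cap[\,3m+2rq,\ 3m+(2r+1)q\,]$$
for every such block inside $[0,n]$. Let $p$ be the largest index with $i_p\le m\mu/3$. Then
$$1\le p\le C\mu\le Cm,\qquad m\mu/4\le i_p\le n/2.$$
Also $i_{r+1}-i_r\ge q$ and $i_{r+1}-i_{r-1}\le5q\le c_1m$. For $1\le r<p$, (17) and (16) give
$$\frac{d(i_0,i_{r+1})}{d(i_0,i_r)}\ge\frac{d(i_{r-1},i_{r+1})}{d(i_{r-1},i_r)}\ge\frac13\,\frac{\alpha_{i_r}-\alpha_{i_{r-1}}}{\alpha_{i_{r+1}}-\alpha_{i_{r-1}}}\,\frac{e_{i_r}}{e_{i_{r+1}}}\ge c\,\frac{e_{i_r}}{e_{i_{r+1}}}.$$
For $r=1$ the first inequality is an equality, and the denominators are positive by induction. Multiplying these bounds and using (16) for $d(i_0,i_1)$, we get
$$d(i_0,i_p)\ge\frac{c^{\,p}}{\alpha_{i_1}-\alpha_{i_0}}\,\frac{e_{i_0}}{e_{i_p}}\ge\frac{c^m}{m\rho_{i_p}}\,\frac{e_{i_0}}{e_{i_p}}.$$
On $[\alpha_{i_p},\alpha_{i_p+1}]$, the spline $\ell_{i_0}$ is a polynomial of degree less than $2m$. Markov's inequality gives $\|\ell_{i_0}\|_\infty\ge cm^{-2}\rho_{i_p}\,d(i_0,i_p)$. By (11),
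$$\|T\|\ge\|\ell_{i_0}\|_\infty\ge c^m(\rho_{i_p}/\rho_{i_0})^{m-1/2}.$$
Finally, $\rho_{i_p}/\rho_{i_0}\ge c\mu$ and $\mu\le m$, so $\|T\|\ge(c\mu)^m$. ∎

### F. Proof of Theorem 2

*Step 1: the trace at the endpoint.* We show that $v(1)\le-c_\delta N$.

For $s\in\mathcal S$, put $\psi=(H_1s)^{(m-1)}$. This function depends only on the class of $s$ in $\mathcal H$. It belongs to $H^1(\mathbb R)$ by (1), and it vanishes on $[1,\infty)$. By (15),
$$s^{(m)}=(z-1)\psi'+m\psi.\tag{18}$$
Consequently,
$$-\langle A_1s,s\rangle=-\int\psi's^{(m)}=\int_{-\infty}^1(1-z)\,\psi'(z)^2\,dz=:D(s)\ge0 .$$

Let $q=\lfloor k/2\rfloor$ and $y_j=2j^2/q^2$. The conditions $\psi(1-y_j)=0$, $1\le j\le q$, define a subspace $\mathcal H_0\subset\mathcal H$ of dimension at least $k/2$. Take $s\in\mathcal H_0$. Then $\psi(-1)=0$, and (18) shows that $\psi=0$ on $(-\infty,-1]$.

For $y_{j-1}<y\le y_j$, the Cauchy–Schwarz inequality gives
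$$\psi(1-y)^2\le\log\frac{y_j}{y}\int_{y_{j-1}}^{y_j}t\,\psi'(1-t)^2\,dt .$$
Also
$$\int_{y_{j-1}}^{y_j}\log\frac{y_j}y\,dy\le\frac{(y_j-y_{j-1})^2}{y_j}\le\frac8{q^2}.$$
Summing over $j$ gives $\|\psi\|^2\le8D(s)/q^2$. By (18) and $k\ge\delta N$,
$$|s|_m^2\le(4+16m^2/q^2)\,D(s)\le C_\delta D(s).$$
Now compute the trace of $A_1$ in an orthonormal basis of $\mathcal H$ that extends one of $\mathcal H_0$. All diagonal entries are nonpositive, and at least $k/2$ of them are at most $-1/C_\delta$. This proves the claim.

*Step 2: divergence.* By Proposition 2, $v$ has Lipschitz constant at most $C_\delta N$, and $\kappa\le C_\delta$. So there are $\xi\in(0,\frac12)$ and $\zeta>0$, depending only on $\delta$, such that $8\xi\kappa\le1$ and
$$v\le-\zeta N\quad\text{on }[1-2\xi,1+2\xi].$$
Fix $b=\cosh\beta$, with $0<\beta\le\zeta\xi/2$ and $b\le1+2\xi$. For large $N$, choose $a=-\cos\theta\in[1-2\xi,1-\xi]$ with $|\sin n\theta|=1$. Proposition 2(ii) gives
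$$\log E(a,b)\ge\zeta\xi N-\tfrac14.$$
For Chebyshev nodes,
$$\Big|\frac{\Omega(a)}{\Omega(b)}\Big|=\frac{|\sin\theta\,\sin n\theta|}{\sinh\beta\,\sinh n\beta}\ge c_\delta e^{-\beta N}.$$
By (2), $|(g_b-Tg_b)(a)|\ge c_\delta e^{\zeta\xi N/2}$. This proves the theorem. ∎

### G. Proof of Theorem 3

Formula (5) is trivial for $k=0$. Let $1\le k\le\epsilon_1N$. For small $\epsilon_1$, Proposition 2 applies with $\delta=1/2$ and $\kappa\le1/4$.

The nodes are symmetric, so $v$ is odd and $v(0)=0$. Newton's formula at $0$ and $1$, with Proposition 2(i), gives
$$v(a)=v(1)\,a+O(k\kappa^3),\qquad|a|\le1.$$
Insert this in (4) and use $\sum_i\alpha_i^2=(N+1)/2$. We get $v(1)=-k^2/(N+1)+O(k\kappa^3)$. Hence
$$v(a)=-2\tau a+O\big(\tau\sqrt{k/N}\big),\qquad|a|\le1.$$
Now (3) and Proposition 2(ii) give (5).

To prove (6), we may assume that $N$ is large. We use the classical facts [6] that $\sum_i|L_i(z)|\le C\log N$ and
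$$|L_i(z)|=\frac{w_i\,|\sin\theta\,\sin n\theta|}{n\,|z-\alpha_i|},$$
where $w_0=w_n=\frac12$ and $w_i=1$ otherwise.

For the upper bound, the indices with $\tau|z-\alpha_i|\le1$ contribute at most $C\log N$ to $\sum_i|\ell_i(z)|$, by (5). Every other index has $|L_i(z)|\le\tau/n$. Together these contribute at most
$$C\tau\exp\big(\tau(1+C\sqrt{k/N})\big)\le C_\eta e^{(1+\eta)\tau},$$
provided that $\epsilon_\eta$ is small.

For the lower bound, choose $z$ with $|\sin n\theta|=1$ and $|\theta-\pi/2|\le\pi/(2n)$. Then $\tau z^2\le C$ and $|L_i(z)|\ge c/(n|z-\alpha_i|)$. At least $c_\eta N$ nodes satisfy $\alpha_i^2\ge1-\eta/2$. By (5), they contribute at least $c_\eta e^{(1-\eta)\tau}$. If $\tau>\sqrt N$, this is also at least $c_\eta\log N$. If $\tau\le\sqrt N$, the exponent in (5) is bounded for $|z-\alpha_i|\le N^{-1/2}$, and these nodes contribute at least $c\log N$. ∎

### H. Proof of Corollary 1

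Both sides are bounded below by positive constants. Let $\epsilon<1/2$ be admissible in (6) for $\eta=1/2$.

If $k\le\epsilon N$, then $\log\mu\asymp k/N$. By (6), both sides are comparable to $\log\log(N+2)+\tau$.

Now let $k>\epsilon N$, and let $\mu_1$ be a large absolute constant. There are three cases.

1. If $\mu\ge\mu_1$, both sides are comparable to $m\log\mu$, by Theorem 1.
2. If $m<\mu_1$, both sides are bounded, again by Theorem 1.
3. Otherwise, $m\ge\mu_1$ and $N/\mu_1<m<(1-\epsilon)N$. The right side is comparable to $N$, and Theorem 1 bounds the left side by $CN$. Since $\|g_b-Tg_b\|_\infty\le2\|T\|\,\|g_b\|_\infty$, Theorem 2 bounds it below by $cN$ for large $N$. Bounded values of $N$ affect only the constants. ∎
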